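\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{One Scalar Nonlinearity Suffices: Exact Lur'e Immersions of Morse--Smale Systems, with Implications for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ozay and Sontag showed that multiple limit sets, under mild conditions, rule out continuous one-to-one immersions into finite-dimensional linear systems. We ask how much nonlinearity must be added to remove this obstruction. Consider a $C^1$ system on a closed manifold, or with a compact global attractor, that has finitely many limit sets, each an equilibrium or a hyperbolic closed orbit, and no cycles among them. We prove that it has an exact, time-preserving, continuous one-to-one immersion into a Lur'e system $\dot z=Az+b\,\sigma(c^\top z)$, where $\sigma$ is a polynomial in one variable. The Lur'e system depends only on the state dimension, the numbers of attracting and non-attracting limit sets, and the periods of the closed orbits. On a connected manifold with at least two such limit sets, the least possible number of scalar nonlinearities is therefore exactly one. Small encoder errors remain small for all time on compact subsets of the attractors' basins. In contrast, systems with a continuum of equilibria can require arbitrarily many scalar nonlinearities.
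\end{abstract}

\section{Introduction}

Koopman methods look for coordinates in which a nonlinear system evolves linearly. In the basin of one asymptotically stable equilibrium or hyperbolic limit cycle, finitely many continuous coordinates of this kind determine the state \cite{LM,KA,KS}. This fails once the domain contains several limit sets. Liu, Ozay and Sontag \cite{LOS} proved that on a path-connected domain with precompact trajectories and countably many $\omega$-limit sets, a continuous linear immersion sends all these sets to the same image. Thus the damped Duffing oscillator has no faithful continuous linear model of any finite dimension.

One response is to keep a separate linear model on each basin and to give up continuity \cite{BNR,PD,SC}. Another is to let the latent dynamics be nonlinear, for instance quadratic \cite{GB}, or linear apart from a few nonlinear units \cite{BHMD}. The second response raises a quantitative question: how many nonlinear units does an exact model need? One might expect the answer to grow with the dimension of the system, with the number of limit sets, or with the complexity of the connections between them.

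We show that for a large class of systems, which contains all Morse--Smale flows on closed manifolds, the answer is one. The latent model is a linear system with one input and one output, closed by a static scalar feedback. Our contributions are the following.
\begin{itemize}
\item We construct continuous one-to-one immersions into such a model for flows on compact finite-dimensional spaces that have a finite Morse decomposition whose sets carry local phase coordinates. Equilibria of any type and hyperbolic closed orbits carry such coordinates. The latent dimension is explicit, and the nonlinearity can be a polynomial (Section~\ref{sec:main}).
\item We show that latent trajectories representing points in the attractors' basins are stable in the whole latent space. Approximate encoders therefore predict accurately for all time on compact subsets of those basins (Section~\ref{sec:learning}).
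\item We extend the construction to systems with a compact global attractor, under the same kind of assumptions on the limit sets. We also show that no bound on the number of nonlinearities holds when continua of equilibria are allowed (Section~\ref{sec:ext}).
\end{itemize}

\noindent\textbf{Related work:}
Kvalheim and Arathoon \cite{KA} characterize linear embeddability on compact sets and on basins of attractors. Their examples with several isolated equilibria in Euclidean space \cite{AK} have unbounded trajectories. Observer theory gives immersions into linear filters driven by an output of the original system \cite{AP}. Closing such a filter into an autonomous model uses a function of the \emph{whole} latent state, whereas our nonlinearity sees one linear coordinate. Immersion up to output injection with a prescribed output is studied in \cite{J}. Here the output is ours to choose. Torres de Lizaur \cite{T} realizes a dense set of smooth flows on closed manifolds inside quadratic systems, with no bound on the number of nonlinear terms. Realizing complicated dynamics in equations with a restricted scalar nonlinearity is also a theme in parabolic and delay equations \cite{FP,LW}. We know of no earlier result that embeds every Morse--Smale flow, with its time parametrization, in a Lur'e system with a single nonlinearity.

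The proofs use several established ideas. Reading a feedback function off a prescribed solution is in the spirit of \cite{LW}. Transversality is tested with the adjoint variational equation, as in \cite{BP}. Trajectories near a heteroclinic chain are assembled by the method of Shilnikov and Lin \cite{Sh,Lin}, and the original flow is described through Conley's Lyapunov functions \cite{C}. The new steps are to build, with one scalar function, a transverse heteroclinic network whose connections come in high-dimensional families, and to use those families to store the state of another system.

\medskip
\noindent\textbf{Notation:}
We write $D=d/dt$, and $|\cdot|$ for the Euclidean norm. The $\omega$- and $\alpha$-limit sets of $x$ are $\omega^+(x)$ and $\omega^-(x)$. The dimension of a metric space is its covering dimension.

\section{Preliminaries}

\subsection{Problem Statement}

Let $\varphi$ be a continuous flow on a compact metric space $\X$. The main example is a compact invariant set of
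\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\M,
\end{equation}
where $\M$ is a smooth, second countable manifold without boundary and $f$ is $C^1$. Noncompact domains are treated in Section~\ref{sec:ext}.

\begin{definition}
Let $\psi(t,z)$ be the solution map of $\dot z=g(z)$ on $\R^m$. An \emph{immersion} of $\varphi$ into this system is a continuous map $F:\X\to\R^m$ such that
\[
F(\varphi(t,x))=\psi(t,F(x))\qquad\text{for all }x\in\X,\ t\ge0.
\]
\end{definition}

This is the notion used in \cite{LOS}. No differentiability is required. Since $\X$ is compact, a one-to-one immersion is a homeomorphism onto its image.

\begin{definition}
A \emph{system with $r$ scalar nonlinearities} has the form
\begin{equation}\label{eq:rank}
\dot z=Az+\sum_{i=1}^r b_i\,\sigma_i(c_i^\top z),
\end{equation}
where $A\in\R^{m\times m}$, $b_i,c_i\in\R^m$, and each $\sigma_i:\R\to\R$ is locally Lipschitz.
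\end{definition}

The case $r=0$ is linear. The case $r=1$ is the \emph{Lur'e system}
\begin{equation}\label{eq:lure}
\dot z=Az+b\,\sigma(y),\qquad y=c^\top z.
\end{equation}
We will use the following obstruction \cite[Corollary~3]{LOS}. If \eqref{eq:sys} is restricted to a path-connected forward invariant set in which all trajectories are precompact, and this set contains at least two but at most countably many $\omega$-limit sets, then no one-to-one immersion exists with $r=0$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Problem:} For a system with multiple limit sets, find the least $r$ for which a one-to-one immersion into a system of the form \eqref{eq:rank} exists.}}

\subsection{Technical Definitions}

\begin{definition}\label{def:morse}
Let $k,K\ge1$. A \emph{Morse decomposition of type $(k,K)$} consists of pairwise disjoint nonempty compact invariant sets $\Omega_1,\dots,\Omega_k,\Gamma_1,\dots,\Gamma_K$ with the following property. Put $\Omega_{k+1}=\Gamma_1\cup\dots\cup\Gamma_K$. For every $x$ outside these sets there are $i<j\le k+1$ with $\omega^-(x)\subseteq\Omega_i$ and $\omega^+(x)\subseteq\Omega_j$. We call the sets $\Gamma_i$ the \emph{attractors}.
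\end{definition}

For such a decomposition there is a continuous function $V:\X\to[1,k+1]$ that equals $j$ on $\Omega_j$ and is strictly increasing along every other trajectory. It is one plus the sum of the Lyapunov functions of the $k$ associated attractor--repeller pairs; see \cite[Chapter~II]{C} and \cite{Sa}.

Suppose that a flow has finitely many $\alpha$- and $\omega$-limit sets, and that they are pairwise disjoint. Draw an arrow from $\omega^-(x)$ to $\omega^+(x)$ for each $x$ outside them. The flow has \emph{no cycles} if this graph has no directed cycle, loops included. If there is at least one arrow, we then obtain a Morse decomposition by taking the sets without outgoing arrows as attractors and ordering the others compatibly with the arrows.

\begin{definition}\label{def:phase}
Let $\beta_1,\dots,\beta_p$ be distinct positive numbers, where $p\ge0$, and let $B=\operatorname{diag}(\mathrm i\beta_1,\dots,\mathrm i\beta_p)$. A \emph{phase map} with these frequencies for a compact invariant set $\Omega$ is a continuous map $G:O\to\C^p$ on an open neighborhood $O$ of $\Omega$ in $\X$, which is one-to-one on $\Omega$ and satisfies
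\[
G(\varphi(t,x))=e^{tB}G(x)\qquad\text{whenever }\varphi([0,t],x)\subseteq O.
\]
\end{definition}

\begin{remark}\label{rem:phase}
Every equilibrium has the phase map $G=0$, however degenerate it is. Near a hyperbolic closed orbit, a $C^1$ flow is conjugate to its linearization on the normal bundle by a homeomorphism that preserves time \cite{PS}. The bundle projection followed by the angle along the orbit is a phase map, with frequency $2\pi$ divided by the period. Unused frequencies are accommodated by zero components.
\end{remark}

\section{Main Theorem}\label{sec:main}

In our main result the latent system is chosen before the flow that it represents.

\begin{theorem}\label{thm:main}
Fix integers $n,k,K\ge1$ and $p\ge0$, and distinct positive numbers $\beta_1,\dots,\beta_p$. Put
\begin{equation}\label{eq:m}
m=4k(n+p+1)+2p+4 .
\end{equation}
There is a Lur'e system \eqref{eq:lure} on $\R^m$, with $\sigma$ a polynomial, that has the following property. Let $\varphi$ be any continuous flow on $\X$ such that:
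\begin{enumerate}
\item[(T1)] $\X$ is a compact metric space of dimension at most $n$;
\item[(T2)] $\varphi$ has a Morse decomposition of type $(k,K)$;
\item[(T3)] each of its $k+K$ sets has a phase map with frequencies $\beta_1,\dots,\beta_p$.
\end{enumerate}
Then $\varphi$ has a one-to-one immersion $F$ into \eqref{eq:lure}.

The function $\sigma$ may instead be chosen smooth and bounded, or continuous and piecewise affine with finitely many pieces. For $p=0$, the system is the scalar equation
\begin{equation}\label{eq:cascade}
(1+D)^{m-1}(1+D/\Lambda)\,y=\sigma(y)
\end{equation}
for some $\Lambda>0$.
\end{theorem}

The proof occupies Appendices~\ref{app:latent} and~\ref{app:proof}. Its starting point is that the number of unstable eigenvalues at an equilibrium of \eqref{eq:cascade} is set by the slope of $\sigma$ there, and can vary over a wide range. We join equilibria in a chain along which this number drops by a large amount at each step, so that each connecting orbit belongs to a high-dimensional family. When a trajectory of $\varphi$ crosses a level of $V$ between two Morse sets, the latent trajectory takes the corresponding step of the chain after a fixed delay. Its position within the family records the original state. Periodic motion is carried by linear oscillators that do not feed back into $\sigma$, and the same steps switch these oscillators on and off.

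\begin{corollary}\label{cor:one}
Let $\X$ be a path-connected compact invariant set of \eqref{eq:sys}. Suppose that it contains finitely many $\alpha$- and $\omega$-limit sets, at least two, each an equilibrium or a hyperbolic closed orbit, and that there are no cycles. Then the least $r$ for which a one-to-one immersion into \eqref{eq:rank} exists is $r=1$.
\end{corollary}

\begin{proof}
Since $\X$ is connected, the limit sets do not cover it, so their graph has an arrow. Hence (T2) holds. Remark~\ref{rem:phase} gives (T3), with $p$ the number of distinct periods. Theorem~\ref{thm:main} gives $r\le1$, and \cite[Corollary~3]{LOS} excludes $r=0$.
\end{proof}

\begin{example}
Corollary~\ref{cor:one} applies to every Morse--Smale flow with at least two limit sets on a closed connected manifold. It needs neither hyperbolic equilibria nor transversality of stable and unstable manifolds. In particular, it applies to the gradient flow of any $C^2$ function with finitely many critical points on such a manifold of positive dimension. One equation \eqref{eq:cascade} contains all these gradient flows with given $n$, $k$ and $K$, whatever the topology of the manifold.
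\end{example}

\begin{remark}
Equation \eqref{eq:cascade} is a cascade of stable first-order lags with one feedback from the last stage to the first. When $\sigma'$ has constant sign, it is a monotone cyclic feedback system and its dynamics are strongly constrained \cite{MS}. The function that we construct is not monotone.
\end{remark}

\section{Implication for Learning Lur'e Immersions from Data}\label{sec:learning}

A learned encoder only approximates $F$, so its predictions start slightly off the invariant set $F(\X)$. The next result controls this error.

\begin{theorem}\label{thm:stable}
The system and the immersions in Theorem~\ref{thm:main} can be chosen so that the following also holds. Let $\mathcal C\subseteq\X$ be compact, with $\omega^+(x)\subseteq\Gamma_1\cup\dots\cup\Gamma_K$ for all $x\in\mathcal C$. Then there are $L,\delta_0>0$ such that
\begin{equation}\label{eq:stable}
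\sup_{t\ge0}|\psi(t,z)-F(\varphi(t,x))|\le L\,|z-F(x)|
\end{equation}
whenever $x\in\mathcal C$ and $|z-F(x)|<\delta_0$. If $p=0$, each $F(\Gamma_i)$ is a locally exponentially stable equilibrium of \eqref{eq:lure} in $\R^m$.
\end{theorem}

The proof is at the end of Appendix~\ref{app:proof}. To apply it, let $\X\subseteq\R^d$, fix the latent system of Theorem~\ref{thm:stable}, and fix a horizon $\tau>0$. For an encoder $\widehat F:\X\to\R^m$ and a decoder $\widehat H:\R^m\to\R^d$, define
\[
\mathcal E(\widehat F,\widehat H)=\sup_{x\in\X,\ 0\le t\le\tau}\Big(|\widehat F(\varphi(t,x))-\psi(t,\widehat F(x))|+|\widehat H(\widehat F(x))-x|\Big),
\]
with value $+\infty$ if a latent solution ceases to exist. This bounds the prediction and reconstruction errors on every data set with sampling time at most $\tau$.

\begin{corollary}\label{cor:learn}
Under (T1)--(T3), there is a continuous decoder $H$ with $\mathcal E(F,H)=0$. If $F_l\to F$ uniformly and $H_l\to H$ uniformly on compact sets, then $\mathcal E(F_l,H_l)\to0$, and for every $\mathcal C$ as in Theorem~\ref{thm:stable},
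\[
\sup_{x\in\mathcal C,\ t\ge0}|H_l(\psi(t,F_l(x)))-\varphi(t,x)|\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Extend $F^{-1}$ from $F(\X)$ to $H$ by Tietze's theorem. The map $\psi$ is defined and uniformly continuous on the product of $[0,\tau]$ with a compact neighborhood of $F(\X)$. This gives the first limit. By \eqref{eq:stable}, $\psi(t,F_l(x))\to F(\varphi(t,x))$ uniformly in $x\in\mathcal C$ and $t\ge0$. Applying $H_l$ gives the second.
\end{proof}

Such sequences exist in every dense class of encoders and decoders, for example polynomials. For a fixed linear latent system and a flow as in Corollary~\ref{cor:one}, no sequence converging in this sense can have $\mathcal E\to0$, because its limit would be a one-to-one linear immersion. Corollary~\ref{cor:learn} concerns what the model class can represent. It does not assert that a particular training algorithm finds $F$.

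\section{Extensions of the Main Theorem}\label{sec:ext}

\subsection{Noncompact State Spaces}

A \emph{compact global attractor} is a compact invariant set that attracts every compact subset of $\M$ uniformly.

\begin{theorem}\label{thm:noncompact}
Let \eqref{eq:sys} be forward complete on an $n$-dimensional manifold $\M$, with a compact global attractor $\mathcal A$. Suppose that the $\omega$-limit sets of points of $\M$ and the $\alpha$-limit sets of points of $\mathcal A$ are finitely many equilibria and hyperbolic closed orbits, and that the flow on $\mathcal A$ has no cycles. Let $k-1$ of these sets have an outgoing arrow, let $K$ have none, and let the closed orbits have $p$ distinct periods $2\pi/\beta_1,\dots,2\pi/\beta_p$.

Then the system on all of $\M$ has a one-to-one immersion into the Lur'e system of Theorem~\ref{thm:main}, and the conclusions of Theorem~\ref{thm:stable} hold. If $\M$ is connected and there are at least two limit sets, the least number of scalar nonlinearities is one.
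\end{theorem}

\begin{proof}
Let $\mathcal N$ be the closure of the forward orbit of a compact neighborhood of $\mathcal A$. It is compact and forward invariant. Multiply $f$ by a smooth positive function, equal to $1$ on $\mathcal N$, so that the product is bounded in a complete Riemannian metric. The resulting flow $\widehat\varphi$ is complete, has the same orbits, and has the same global attractor. Define
\[
\Phi(x)=\widehat\varphi(-t,\varphi(t,x))\qquad\text{for any $t\ge0$ with }\varphi(t,x)\in\mathcal N .
\]
This does not depend on $t$, and one value of $t$ works on any given compact set. Hence $\Phi$ is continuous and one-to-one, and $\Phi(\varphi(t,x))=\widehat\varphi(t,\Phi(x))$.

Extend $\widehat\varphi$ to the one-point compactification $\M\cup\{\infty\}$, a compact metrizable space of dimension $n$. The added point is isolated if $\M$ is compact. Every point outside $\mathcal A$ tends to $\infty$ in backward time, because $\mathcal A$ attracts compact sets. Thus $\Omega_1=\{\infty\}$ and the limit sets form a Morse decomposition of type $(k,K)$. Apply Theorems~\ref{thm:main} and~\ref{thm:stable} and compose with $\Phi$. The last assertion follows from \cite[Corollary~3]{LOS}.
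\end{proof}

\begin{example}
The Duffing system $\dot x_1=x_2$, $\dot x_2=-\tfrac12x_2+x_1-x_1^3$ has a saddle and two sinks. The Van der Pol system $\dot x_1=x_2+x_1-x_1^3$, $\dot x_2=-x_1$ has a source and a hyperbolic limit cycle. Neither has a one-to-one linear immersion on $\R^2$ \cite{LOS}. Theorem~\ref{thm:noncompact} applies to both with $n=k=2$. It gives one-to-one Lur'e immersions of the whole plane with $m=28$ and $m=38$, respectively.
\end{example}

\subsection{A Continuum of Limit Sets}

A finite Morse decomposition alone does not bound the number of nonlinearities.

\begin{proposition}\label{prop:lower}
Consider $\dot x=(1-x_0)x$ on
\[
\X=\{(x_0,\dots,x_d):0\le x_i\le x_0\le1\text{ for all }i\}.
\]
If this flow has a one-to-one immersion into \eqref{eq:rank}, in any dimension $m$, then $r\ge d$.
\end{proposition}

\begin{proof}
Let $\mathcal B=\operatorname{span}\{b_i\}$, let $\mathcal R=\sum_{j\ge0}A^j\mathcal B$, and let $\pi:\R^m\to\R^m/\mathcal R$ be the quotient map. Then $\pi\circ F$ is a linear immersion. Every trajectory in $\X$ converges in both time directions, and a solution of a linear system with this property is constant. Points with $x_0<1$ tend to $0$ in backward time. By continuity, $\pi\circ F$ is constant on $\X$.

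The face $x_0=1$ is a $d$-cube of equilibria. For $x$ in this face, $v=F(x)-F(0)$ satisfies $v\in\mathcal R$ and $Av\in\mathcal B$. The map $v\mapsto Av+\mathcal B$ from $\mathcal R$ to $\mathcal R/\mathcal B$ is onto, so its kernel has dimension $\dim\mathcal B\le r$. Thus a $d$-cube embeds in $\R^r$, and $d\le r$.
\end{proof}

\section{Conclusion}

For systems with a compact global attractor and finitely many equilibria and hyperbolic closed orbits as limit sets, without cycles, one scalar nonlinearity removes the obstruction to one-to-one linear immersions. The latent model is exact and has finitely many parameters. The result does not cover chaotic dynamics or heteroclinic cycles. The immersion is only shown to be continuous, and we do not claim that the dimension \eqref{eq:m} is optimal. Our $\sigma$ depends on the numbers of limit sets, and it remains open whether one fixed activation, such as $\tanh$, could replace it.

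\appendix

\section{Construction of the Latent System}\label{app:latent}

Nothing in this appendix depends on the flow $\varphi$.

\subsection{The linear part}

Put $N=4k(n+p+1)+3$ and
\[
P(s)=(1+s)^N(1+s/\Lambda),\qquad Q(s)=\prod_{i=1}^p(1+s^2/\beta_i^2).
\]
We use the scalar equation
\begin{equation}\label{eq:scalar}
P(D)Q(D)w=\sigma(y),\qquad y=Q(D)w .
\end{equation}
Its order is $N+1+2p=m$. With $z=(w,\dot w,\dots,w^{(m-1)})$ it is a Lur'e system in companion form. In particular, $(A,b)$ is controllable. For $p=0$ it is \eqref{eq:cascade}. The eigenvalues of $A_\kappa=A+\kappa bc^\top$ are the roots of $(P-\kappa)Q$. An eigenvalue $\lambda$ has eigenvector $(1,\lambda,\dots,\lambda^{m-1})$, on which $c^\top$ takes the value $Q(\lambda)$.

For integers $0\le M\le k(n+p+1)$, put
\[
\kappa(M)=\Big(\cos\frac{(2M+1)\pi}{N}\Big)^{-N}>1 .
\]
The roots of $(1+s)^N=\kappa(M)$ are $-1+\kappa(M)^{1/N}e^{2\pi\mathrm il/N}$. Exactly $2M+1$ of them have positive real part, one of these is real, and none is purely imaginary. We use the following finite list of slopes:
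\[
\kappa_j=\kappa\big((k+1-j)(n+p+1)\big)\quad(1\le j\le k),\qquad
\kappa_*=\kappa(0),\qquad \kappa_{k+1}=2^{-N}.
\]
As $\Lambda\to\infty$, $N$ roots of $P-\kappa$ converge to the simple roots of $(1+s)^N-\kappa$. The remaining root is real and tends to $-\infty$. Fix $\Lambda$ so large that, for every slope $\kappa$ in the list:
\begin{enumerate}
\item[(E1)] The roots of $P-\kappa$ are simple and off the imaginary axis. The number $u(\kappa)$ with positive real part is the same as for $(1+s)^N-\kappa$. If $\kappa>1$, one root is real and positive.
\item[(E2)] The polynomial $P-\kappa$ has a real root $\mu_\kappa<0$ whose modulus is more than three times that of every other eigenvalue of $A_\kappa$.
\end{enumerate}
Then $u(\kappa_*)=1$, $u(\kappa_{k+1})=0$, and
\begin{equation}\label{eq:drop}
u(\kappa_j)-u(\kappa_{j+1})-2p\ge2n+2\quad(1\le j\le k),\qquad
u(\kappa_k)-u(\kappa_*)-2p=2n+2 .
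\end{equation}
Write $\R^m=E^s_\kappa\oplus E^c\oplus E^u_\kappa$ for the spectral splitting of $A_\kappa$. The center space consists of the states of solutions of $Q(D)w=0$. It does not depend on $\kappa$, and $c^\top$ vanishes on it. We identify $E^c$ with $\C^p$ so that $A$ acts there as $B$. Adding $e^{tB}v$, with $v\in E^c$, to a solution of \eqref{eq:lure} gives another solution.

\subsection{Transverse connections}

A \emph{node} of slope $\kappa$ is an equilibrium $e=(y_e,0,\dots,0)$ such that $\sigma(y)=y_e+\kappa(y-y_e)$ for $y$ near $y_e$, with $\kappa$ in our list. Near a node the system is exactly $\dot z=A_\kappa(z-e)$.

A \emph{connection} from a node $e$ to a different node $e'$ is a solution that tends to $e$ as $t\to-\infty$ and to $e'$ as $t\to+\infty$. If the slopes are $\kappa$ and $\kappa'$, then $z(t)-e\in E^u_\kappa$ for very negative $t$, and $z(t)-e'\in E^s_{\kappa'}$ for large $t$. The variational equation along the connection is
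\begin{equation}\label{eq:var}
\dot\xi=(A+q(t)bc^\top)\xi,\qquad q(t)=\sigma'(y(t)).
\end{equation}
Let $\cU$ and $\cS$ be its spaces of solutions that tend to zero at $-\infty$ and at $+\infty$, respectively. They have dimensions $u(\kappa)$ and $m-2p-u(\kappa')$. Hence
\begin{equation}\label{eq:dim}
\dim(\cU\cap\cS)\ge u(\kappa)-u(\kappa')-2p .
\end{equation}
The connection is \emph{transverse} if $\cU+\cS$ is the whole solution space, that is, if equality holds in \eqref{eq:dim}.

For a solution that tends to a node $e$ as $t\to-\infty$, call $t_0$ a \emph{record time} if $y(t_0)>y_e$, $\dot y(t_0)>0$, and $y(t)<y(t_0)$ for all $t<t_0$. Changing $\sigma$ above $y(t_0)$ does not affect this solution before time $t_0$.

\begin{lemma}\label{lem:steer}
Let $\sigma$ be smooth, let $t_0$ be a record time of a solution $z$, and let $\kappa'$ be a slope in the list. Then $\sigma$ can be redefined on $(y(t_0),\infty)$, remaining smooth, so that $z|_{(-\infty,t_0]}$ continues to a connection to a new node $e'$ of slope $\kappa'$. Moreover, $\dot y>0$ on $[t_0,\infty)$, the function $\sigma$ is affine on a neighborhood of $[y_{e'},\infty)$, and for some $C>0$,
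\begin{equation}\label{eq:tail}
w(t)=y_{e'}-Ce^{\mu_{\kappa'}t}\qquad\text{for large }t .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=\mu_{\kappa'}$. Choose $t_1>t_0$ so that the old solution has $\dot y>0$ on $[t_0,t_1]$. Let $h_1$ be $\dot w$ times a smooth cutoff that equals $1$ up to $(t_0+t_1)/2$ and vanishes after $t_1$.

Let $v$ be smooth, zero for $t\le t_0$, positive for $t>t_0$, and equal to $e^{\mu t}$ for large $t$. Let $I_i$ be the indicator function of $[0,2\pi/\beta_i]$, and put $C_i(t)=(1-\cos\beta_it)I_i(t)$. Then $(1+D^2/\beta_i^2)C_i=I_i$ as distributions. The convolution $h_2=v*C_1*\dots*C_p$ is smooth, vanishes for $t\le t_0$, and is a positive multiple of $e^{\mu t}$ for large $t$. Also
\[
Q(D)h_2=v*I_1*\dots*I_p>0\qquad\text{for }t>t_0 .
\]
Continue $w$ past $t_0$ by $\dot w=h_1+C'h_2$. For $C'$ large, $\dot y=Q(D)\dot w>0$ on $[t_0,\infty)$. The function $w$ converges to a number $y_{e'}$, and \eqref{eq:tail} holds. Since $y$ increases to $y_{e'}$, we may define
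\begin{equation}\label{eq:read}
\sigma(y(t))=P(D)y(t)\qquad(t\ge t_0).
\end{equation}
This identity already holds just before $t_0$, so $\sigma$ is smooth at $y(t_0)$. For large $t$ it reads $\sigma(y)=y_{e'}+\kappa'(y-y_{e'})$, because $P(0)=1$ and $P(\mu)=\kappa'$. Use the same affine formula for $y\ge y_{e'}$.
\end{proof}

A general perturbation of $\sigma$ could destroy a non-transverse connection. We therefore perturb the solution, and recover $\sigma$ from \eqref{eq:read}.

\begin{lemma}\label{lem:trans}
Let $\sigma$ be smooth, and let $z$ be a connection from $e$ to $e'$ with $u(\kappa)-u(\kappa')-2p\ge2$. Suppose that $t_1$ is a record time and that \eqref{eq:tail} holds for all $t\ge t_1$. For every $\eps>0$ there is a smooth $\widehat\sigma$ with $\sup|\widehat\sigma-\sigma|<\eps$, equal to $\sigma$ outside a compact subset of $(y(t_1),y_{e'})$, that has a transverse connection from $e$ to $e'$. This connection agrees with $z$ for $t\le t_1$ and for large $t$, and has $\dot y>0$ on $[t_1,\infty)$.
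\end{lemma}

\begin{proof}
Consider the functions $w+\chi$, with $\chi\in C_c^\infty((t_1,\infty))$, whose outputs have positive derivative on $[t_1,\infty)$. Each defines a smooth $\widehat\sigma$ by \eqref{eq:read}, and is a connection for it. Among those with $\sup|\widehat\sigma-\sigma|<\eps$, choose one for which $\dim(\cU\cap\cS)$ is least, and rename it $w$. We claim that it is transverse.

Suppose not. Then the adjoint equation $\dot a=-(A+qbc^\top)^\top a$ has a nonzero solution with $a^\top\xi\equiv0$ for all $\xi\in\cU+\cS$. Write $\mu=\mu_{\kappa'}$, and fix $t_2>t_1$ beyond which \eqref{eq:tail} holds, so that $q=\kappa'$ there. By \eqref{eq:dim}, $\dim(\cU\cap\cS)\ge2$. We can therefore choose a nonzero $\xi\in\cU\cap\cS$ that has no component along the eigenvector of $\mu$ for $t\ge t_2$.

Take any $\chi\in C_c^\infty((t_2,\infty))$. For small $h$, the function $w+h\chi$ belongs to the class over which we minimized. Denote its coefficient in \eqref{eq:var} by $q_h$, and its spaces by $\cU_h,\cS_h$. Differentiating \eqref{eq:read} gives $q=P(D)\dot y/\dot y$ for $t>t_1$. Hence $q_h=q$ outside the support of $\chi$, and
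\[
\partial_hq_h\big|_{h=0}=\frac{(P(D)-\kappa')Q(D)D\chi}{\dot y}.
\]
The spaces $\cU_h,\cS_h$, viewed through their initial values, vary continuously with $h$. The dimension of their intersection cannot increase for small $h$, and by minimality it cannot decrease. So the intersection varies continuously, and there are $\xi_h\in\cU_h\cap\cS_h$ with $\xi_h\to\xi$ locally uniformly as $h\to0$.

The function $a^\top\xi_h$ vanishes for large $|t|$, since there $\xi_h$ coincides with an element of $\cU$ or of $\cS$. Its derivative is $(q_h-q)(a^\top b)(c^\top\xi_h)$. Integrate over $\R$, divide by $h$, and let $h\to0$. This gives
\[
\int_{t_2}^\infty\theta\cdot(P(D)-\kappa')Q(D)D\chi\,dt=0,
\qquad\text{where }\ \theta=\frac{(a^\top b)(c^\top\xi)}{\dot y}.
\]
Since $\chi$ is arbitrary, on $(t_2,\infty)$ the function $\theta$ is a linear combination of exponentials $e^{-\lambda t}$, where $\lambda$ is zero or an eigenvalue of $A_{\kappa'}$.

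We now compute $\theta$ directly on this half-line. Because $a\perp E^s_{\kappa'}$, the factor $a^\top b$ is a combination of exponentials $e^{-\lambda_1t}$, where $\lambda_1$ ranges over eigenvalues with $\operatorname{Re}\lambda_1\ge0$. It is not identically zero, by controllability. The factor $c^\top\xi$ is a combination of exponentials $e^{\lambda_2t}$, where $\lambda_2\ne\mu$ ranges over eigenvalues with $\operatorname{Re}\lambda_2<0$. It is not identically zero, because $Q(\lambda_2)\ne0$. Finally, $\dot y$ is a multiple of $e^{\mu t}$. Thus $\theta$ is a nonzero combination of the functions $e^{-(\mu+\lambda_1-\lambda_2)t}$.

It follows that some $\mu+\lambda_1-\lambda_2$ is zero or an eigenvalue. By (E2), its modulus exceeds $|\mu|/3$, so it must equal $\mu$. Then $\lambda_1=\lambda_2$, which contradicts their real parts.
\end{proof}

\subsection{The network}

\begin{proposition}\label{prop:network}
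There is a smooth $\sigma$, affine on two half-lines outside a compact interval, for which \eqref{eq:scalar} has distinct nodes $e_1,\dots,e_k$ of slopes $\kappa_1,\dots,\kappa_k$ and $e^1,\dots,e^K$ of slope $\kappa_{k+1}$, together with transverse connections
\[
e_1\to e_2\to\dots\to e_k\qquad\text{and}\qquad e_k\to e^i\quad(1\le i\le K).
\]
For each of these connections, $\dim(\cU\cap\cS)\ge2n+2$.
\end{proposition}

\begin{proof}
Start with $\sigma(y)=\kappa_1y$ and $e_1=0$. Suppose that $e_j$ has been built and $\sigma$ is affine to its right. If $\lambda>0$ is a root of $P-\kappa_j$, then $w=y_{e_j}+e^{\lambda t}$ is a solution for which every time is a record time. For $j<k$, Lemmas~\ref{lem:steer} and~\ref{lem:trans} with \eqref{eq:drop} produce $e_{j+1}$ and a transverse connection to it. They change $\sigma$ only above the outputs used so far. This builds the chain.

We add the nodes $e^i$ one at a time, maintaining the following property: there is a level $Y$ strictly above the closure of the output ranges of all nodes and connections built so far, and some solution tending to $e_k$ as $t\to-\infty$ has output exceeding $Y$ at some time. Initially this holds with $Y=y_{e_k}+1$. All changes below take place above $Y$.

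\emph{A temporary saddle.} By Sard's theorem, the output of this solution attains a regular value above $Y$. The first time it does so is a record time. Lemmas~\ref{lem:steer} and~\ref{lem:trans} give a transverse connection $z$ from $e_k$ to a node $e_*$ of slope $\kappa_*$ and output $y_*>Y$. It has the tail \eqref{eq:tail}, and $\sigma$ is affine on a neighborhood of $[y_*,\infty)$.

The space $E^u_{\kappa_*}$ is a line on which $c^\top\neq0$. By transversality, a small change of $z$ within $e_k+E^u_{\kappa_k}$ at a very negative time can produce an unstable component of either sign near $e_*$ at a fixed large time. Choose the sign for which this component has positive output. The stable component is small, so the new solution $z'$ stays from then on in the region where $\sigma$ is affine. Its output tends to $+\infty$, and in particular exceeds $y_*+2$.

\emph{Replacing the saddle by a small trap.} Apply Lemma~\ref{lem:steer} to $z$, with slope $\kappa_{k+1}$, at a time $t_1$ inside its exponential tail. Beyond the resulting node, return smoothly to the old affine function. The new nonlinearity is $\sigma+\sigma_0$, where $\sigma_0$ is smooth with compact support in $[y(t_1),\infty)$. For $0<h<1$, put
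\[
\sigma_h(y)=\sigma(y)+h\,\sigma_0\Big(y_*+\frac{y-y_*}{h}\Big).
\]
In the region where $\sigma$ is affine, the dilation $z\mapsto e_*+h(z-e_*)$ maps solutions for $\sigma+\sigma_0$ to solutions for $\sigma_h$. It also maps the exponential tail of $z$ to a later part of the same tail. Thus, for $\sigma_h$, the solution $z$ continues to a connection from $e_k$ to a node $e^i$ of slope $\kappa_{k+1}$. This connection again has the form required by Lemma~\ref{lem:trans}. Make it transverse by a further change of size less than $h$.

The total change from $\sigma$ has size $O(h)$, and is supported within $O(h)$ of $y_*$. For small $h$, the solution that agrees with $z'$ at very negative times therefore still has output exceeding $y_*+1$. The maintained property now holds with $Y=y_*+1$. After $K$ steps we have the network. The dimension bound follows from \eqref{eq:drop} and \eqref{eq:dim}.
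\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:stable}}\label{app:proof}

Fix $\sigma$ from Proposition~\ref{prop:network}, with vector field $g$ and flow $\psi$. From now on, ``node'' and ``connection'' refer only to those listed in that proposition. Let $J$ be a compact interval whose interior contains the closure of their output ranges. We prove both theorems for every locally Lipschitz $\widetilde\sigma=\sigma+\Delta$ such that
\begin{equation}\label{eq:Delta}
\Delta(y_e)=0\ \text{ at every node},\qquad \operatorname{Lip}(\Delta|_J)\le\delta,
\end{equation}
where $\delta>0$ depends only on the network.

This covers the three choices in Theorem~\ref{thm:main}. For a polynomial, approximate $\sigma$ in $C^1(J)$ and correct its values at the nodes by Lagrange interpolation. For a piecewise affine function, interpolate on a fine grid containing the outputs of the nodes. For a bounded smooth function, cut $\sigma$ off outside $J$.

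All solutions constructed below have outputs in $J$. We may therefore assume that $\Delta$ is continued by constants outside $J$. Let $\widetilde g$ and $\widetilde\psi$ be the resulting vector field and complete flow. Since $Dg$ is Lipschitz, Gronwall's inequality shows that, on bounded sets of times and states, $\widetilde\psi(t,\cdot)-\psi(t,\cdot)$ has supremum norm and Lipschitz constant $O(\delta)$.

\subsection{Crossing times and phases}

\begin{lemma}\label{lem:clock}
Assume (T1)--(T3), and put $\tau_0\equiv-\infty$ and $\tau_{k+1}\equiv+\infty$. There are continuous functions $\tau_1\le\dots\le\tau_k$ from $\X$ to $[-\infty,\infty]$ such that
\[
\tau_j(\varphi(t,x))=\tau_j(x)-t,\qquad
\Omega_j=\{\tau_{j-1}=-\infty,\ \tau_j=+\infty\}\quad(1\le j\le k+1).
\]
On the open invariant set $U_j=\{\tau_{j-1}<+\infty,\ \tau_j>-\infty\}$ there is a bounded continuous map $W_j:U_j\to\C^p$ with
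\[
W_j(\varphi(t,x))=e^{tB}W_j(x)\qquad(t\in\R),
\]
which agrees on $\Omega_j$ with the given phase maps. There is also a locally constant invariant function $i:U_{k+1}\to\{1,\dots,K\}$ with $\omega^+(x)\subseteq\Gamma_{i(x)}$.
\end{lemma}

\begin{proof}
Put $\tau_j(x)=\sup\{t:V(\varphi(t,x))<j+\frac12\}$, with $\sup\emptyset=-\infty$. The inequalities $\tau_j(x)>t$ and $\tau_j(x)<t$ are equivalent to $V(\varphi(t,x))<j+\frac12$ and $V(\varphi(t,x))>j+\frac12$, respectively. Hence $\tau_j$ is continuous. Along a trajectory outside the Morse sets, $V$ runs between two distinct integers, so some $\tau_j$ is finite. This gives the description of $\Omega_j$.

Shrink the domains of the phase maps of the $\Gamma_i$ to be disjoint, and regard these maps as one map $G_{k+1}$. Let $G_j$ be the phase map of $\Omega_j$ for $j\le k$. The compact sets
\[
O_{j,S}=\{\tau_{j-1}\le-S,\ \tau_j\ge S\}
\]
decrease to $\Omega_j$ as $S\to\infty$. Fix $S>0$ so that each $O_{j,S}$ lies in the domain of $G_j$.

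The dwell time $d_j=\tau_j-\tau_{j-1}\in[0,\infty]$ is continuous and invariant on $U_j$. If $d_j(x)>2S$, the times at which the trajectory of $x$ lies in $O_{j,S}$ form an interval with nonempty interior. On this interval $e^{-tB}G_j(\varphi(t,x))$ is constant. Call its value $\widehat G_j(x)$. An interior time also works for nearby points, so $\widehat G_j$ is continuous. It is bounded and equivariant.

Choose a continuous $\chi:[0,\infty]\to[0,1]$ that vanishes on $[0,2S+1]$ and has $\chi(\infty)=1$. Then $W_j=\chi(d_j)\widehat G_j$, extended by zero, has the required properties. Finally, a trajectory in $U_{k+1}$ eventually stays in $O_{k+1,S}$, and hence in one of the $K$ disjoint domains. The index $i(x)$ of this domain is locally constant.
\end{proof}

\subsection{Passage near a node}

For a node $e$ of slope $\kappa$, write $A_e=A_\kappa$, and let $\Pi^s,\Pi^c,\Pi^u$ be its spectral projections. Choose $\gamma>0$ so that, at all nodes, $e^{tA_e}\Pi^s$ and $e^{-tA_e}\Pi^u$ are $O(e^{-2\gamma t})$ for $t\ge0$. Near $e$, the displacement $Z=z-e$ satisfies
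\begin{equation}\label{eq:local}
\dot Z=A_eZ+\mathcal F(Z),\qquad \mathcal F(Z)=b\,\Delta(y_e+c^\top Z).
\end{equation}
By \eqref{eq:Delta}, $\mathcal F(0)=0$ and $\operatorname{Lip}\mathcal F=O(\delta)$.

\begin{lemma}\label{lem:passage}
There is a constant $C_1$ such that the following holds for all small $\delta$. Given $-\infty\le t_-<t_+\le+\infty$, $v^s\in E^s_\kappa$ and $v^u\in E^u_\kappa$, there is a solution $Z(t)=Z_e(t;t_-,t_+,v^s,v^u)$ of \eqref{eq:local} on $[t_-,t_+]\cap\R$ with these properties:
\begin{enumerate}
\item[(a)] $|Z(t)|\le C_1(|v^s|+|v^u|)\,\varpi(t)$, where $\varpi(t)=e^{-\gamma(t-t_-)}+e^{-\gamma(t_+-t)}$.
\item[(b)] At finite endpoints, $Z(t_-)-v^s$ and $Z(t_+)-v^u$ vanish for $v^s=v^u=0$. They are Lipschitz in $(v^s,v^u)$ with constant at most $C_1(\delta+e^{-\gamma(t_+-t_-)})$.
\item[(c)] $Z$ is jointly continuous in all its arguments, including at $t_\pm=\pm\infty$. It is unchanged by a common translation of $t,t_-,t_+$. It does not depend on $v^s$ if $t_-=-\infty$, nor on $v^u$ if $t_+=+\infty$.
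\end{enumerate}
\end{lemma}

\begin{proof}
If both endpoints are infinite, put $Z=0$. Otherwise let $\bar t=(t_-+t_+)/2\in[-\infty,\infty]$, and consider
\begin{align}\label{eq:LP}
Z(t)={}&e^{(t-t_-)A_e}v^s+e^{(t-t_+)A_e}v^u
+\int_{t_-}^te^{(t-s)A_e}\Pi^s\mathcal F(Z(s))\,ds\notag\\
&+\int_{t_+}^te^{(t-s)A_e}\Pi^u\mathcal F(Z(s))\,ds
+\int_{\bar t}^te^{(t-s)A_e}\Pi^c\mathcal F(Z(s))\,ds .
\end{align}
Each of the first two terms is omitted if its endpoint is infinite.

Use the norm $\sup_t|Z(t)|/\varpi(t)$. The first two integral operators are bounded in this norm, uniformly in $t_\pm$, because $\varpi(s)\le e^{\gamma|t-s|}\varpi(t)$. The third is uniformly bounded because $e^{tA_e}\Pi^c$ is bounded and $|\int_{\bar t}^t\varpi|\le2\varpi(t)/\gamma$. Thus the right side of \eqref{eq:LP} has Lipschitz constant $O(\delta)$ in $Z$. For small $\delta$ it has a unique fixed point, which is uniformly Lipschitz in $(v^s,v^u)$ and vanishes when they do. This proves (a). Evaluating \eqref{eq:LP} at the endpoints proves (b).

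In (c), only continuity needs proof. Take a convergent sequence of arguments. If both limiting endpoints are infinite, use (a). Otherwise the midpoints $\bar t$ converge in $[-\infty,\infty]$. The solutions are uniformly bounded and uniformly Lipschitz in $t$, so any subsequence has a further subsequence that converges locally uniformly. The limit obeys (a), and solves the limiting equation \eqref{eq:LP} by dominated convergence. For the center integral, domination holds because between a finite endpoint and $\bar t$, the weight $\varpi$ is at most twice the exponential attached to that endpoint. Uniqueness identifies the limit.
\end{proof}

\subsection{Construction of the immersion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: coordinates on the connections.} For each connection $z^0$, put $\zeta^0=z^0(0)$ and $\nu=g(\zeta^0)\ne0$. Choose $t^\circ>0$ and then $\rho>0$ so that the following hold for all connections:
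\begin{itemize}
\item $\nu^\top g(z^0(t))>0$ for $|t|\le t^\circ$.
\item The point $\zeta^0$ has distance more than $2\rho$ from all nodes, from all other connections, and from $\{z^0(t):|t|\ge t^\circ\}$.
\item The function $\sigma$ is affine on the outputs of the $\rho$-ball about each node. All outputs of the $\rho$-neighborhood of the network lie in the interior of $J$.
\end{itemize}
This is possible because the connections are finitely many distinct nonperiodic orbits that accumulate only at nodes.

Choose $R>t^\circ$ so large that each connection, from $e$ to $e'$ say, is within $\rho$ of the corresponding endpoint for $|t|\ge R$, and
\[
v^{u,0}=z^0(-R)-e\in E^u_\kappa,\qquad v^{s,0}=z^0(R)-e'\in E^s_{\kappa'}
\]
have norms less than $\rho/(8C_1)$.

Let $\mathcal V=\{\xi(0):\xi\in\cU\cap\cS\}$. This space contains $\nu$, and $d=\dim\mathcal V-1\ge2n+1$. Choose a linear map $\ell:\R^m\to\R^d$ that is one-to-one on $\mathcal V\cap\nu^\perp$. For $\mathbf v=(\zeta,v^u,v^s)\in\R^m\times E^u_\kappa\times E^s_{\kappa'}$, put
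\[
\mathcal K(\mathbf v)=\Big(\psi(-R,\zeta)-e-v^u,\ \ \psi(R,\zeta)-e'-v^s,\ \ \nu^\top(\zeta-\zeta^0),\ \ \ell(\zeta-\zeta^0)\Big).
\]
This map vanishes at $\mathbf v^0=(\zeta^0,v^{u,0},v^{s,0})$. By transversality, its domain and range both have dimension $2m+d+1$. A vector in the kernel of $D\mathcal K(\mathbf v^0)$ has its $\zeta$-component in $\mathcal V\cap\nu^\perp\cap\ker\ell=\{0\}$, and so is zero. Thus $D\mathcal K(\mathbf v^0)$ is invertible.

About each $\mathbf v^0$ choose a closed ball $\mathcal D$, all of the same radius, so small that on it:
\begin{itemize}
\item The map $\mathbf v\mapsto\mathbf v-D\mathcal K(\mathbf v^0)^{-1}\mathcal K(\mathbf v)$ has Lipschitz constant at most $1/3$.
\item $|v^u|,|v^s|<\rho/(8C_1)$.
\item $|\psi(t,\zeta)-z^0(t)|<\rho$ for $|t|\le R$, and $\nu^\top g(\psi(t,\zeta))>0$ for $|t|\le t^\circ$.
\end{itemize}
For small $\delta$, the last property also holds for $\widetilde\psi$ and $\widetilde g$.

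\smallskip
\emph{Step 2: a latent trajectory for each $x$.} By the Menger--N\"obeling theorem \cite{HW}, a compact metric space of dimension at most $n$ embeds in $\R^{2n+1}$. Fix an embedding $\iota:\X\to\R^{2n+1}$, and pad it by zeros when $d>2n+1$. For constants $T,\eps>0$ to be chosen, put
\[
t_j=t_j(x)=\tau_j(x)+j(T+2R),\qquad I(x)=\{j:t_j(x)\text{ is finite}\}.
\]
Associate the index $j<k$ with the connection $e_j\to e_{j+1}$. For $x\in U_{k+1}$, write $e_{k+1}=e^{i(x)}$, and associate $j=k$ with the connection $e_k\to e_{k+1}$. A subscript $j$ on an object from Step~1 refers to this connection.

The time axis is tiled by the \emph{transition intervals} $[t_j-R,t_j+R]$, for $j\in I(x)$, and the \emph{dwell intervals} $[t_{j-1}+R,t_j-R]\cap\R$, for those $j$ with $x\in U_j$. Each dwell interval has length at least $T$. Given $\mathbf v_j=(\zeta_j,v_j^u,v_j^s)\in\mathcal D_j$ for $j\in I(x)$, define
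\begin{equation}\label{eq:glued}
z_x(t)=
\begin{cases}
\widetilde\psi(t-t_j,\zeta_j)&\text{on transition interval }j,\\[2pt]
e_j+Z_j(t)+\eps W_j(\varphi(t,x))&\text{on dwell interval }j,
\end{cases}
\end{equation}
where $W_j$ takes values in $\C^p=E^c$ and
\[
Z_j(t)=Z_{e_j}\big(t;\,t_{j-1}+R,\,t_j-R,\,v^s_{j-1},\,v^u_j\big).
\]
Vectors with an index outside $I(x)$ are set to zero. By Lemma~\ref{lem:passage}(a), $|Z_j|\le\rho/2$. Hence $\sigma$ is affine at the outputs on each dwell interval, and every piece of \eqref{eq:glued} solves $\dot z=\widetilde g(z)$. We require $\eps\sup|W_j|<\rho/2$, so that the dwell pieces stay within $\rho$ of their nodes.

For each $j\in I(x)$, impose
\begin{equation}\label{eq:match}
\begin{aligned}
\widetilde\psi(-R,\zeta_j)&=e_j+Z_j(t_j-R)+\eps W_j(\varphi(t_j-R,x)),\\
\widetilde\psi(R,\zeta_j)&=e_{j+1}+Z_{j+1}(t_j+R)+\eps W_{j+1}(\varphi(t_j+R,x)),\\
\nu_j^\top(\zeta_j-\zeta_j^0)&=0,\\
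\ell_j(\zeta_j-\zeta_j^0)&=\eps\,\iota(\varphi(t_j,x)).
\end{aligned}
\end{equation}
The first two equations join the pieces. The third marks the time $t_j$, and the fourth records the original state at that time.

Write \eqref{eq:match} as $\mathcal K_j(\mathbf v_j)=\Theta_j(\mathbf v)$, where now $\mathbf v=(\mathbf v_j)_{j\in I(x)}$. For example, the first component of $\Theta_j$ is
\[
\big[\psi(-R,\zeta_j)-\widetilde\psi(-R,\zeta_j)\big]+\big[Z_j(t_j-R)-v^u_j\big]+\eps W_j(\varphi(t_j-R,x)).
\]
Use the maximum norm on $\prod_{j\in I(x)}\mathcal D_j$. By Lemma~\ref{lem:passage}(b), the part of $\Theta_j$ that does not contain $\eps$ has supremum norm and Lipschitz constant $O(\delta+e^{-\gamma T})$. The constants depend only on the choices in Step~1. The remaining part is independent of $\mathbf v$, and is $O(\eps)$ uniformly in $x$.

First choose $\delta$ small and $T$ large, independently of $\varphi$. Then choose $\eps$ small. We can arrange that, for every $x$, the map
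\[
\mathbf v\longmapsto\Big(\mathbf v_j-D\mathcal K_j(\mathbf v_j^0)^{-1}\big(\mathcal K_j(\mathbf v_j)-\Theta_j(\mathbf v)\big)\Big)_{j\in I(x)}
\]
has Lipschitz constant at most $2/3$ and moves the center of $\prod\mathcal D_j$ by at most a third of the radius. So \eqref{eq:match} has a unique solution in $\prod\mathcal D_j$. For this solution, $z_x$ is a trajectory of $\widetilde g$ on all of $\R$, with output in $J$. Define
\[
F(x)=z_x(0).
\]
If $I(x)$ is empty there are no equations. In that case $x\in\Omega_j$ for some $j$, and $F(x)=e_j+\eps W_j(x)$.

\smallskip
\emph{Step 3: the immersion identity.} Replacing $x$ by $\varphi(s,x)$ subtracts $s$ from every $t_j$ and leaves \eqref{eq:match} unchanged. By uniqueness, $z_{\varphi(s,x)}(t)=z_x(t+s)$. Therefore $F(\varphi(s,x))=\widetilde\psi(s,F(x))$.

\smallskip
\emph{Step 4: continuity.} Let $x_l\to x$. If $x\in U_{k+1}$, then $i(x_l)=i(x)$ for large $l$.

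Suppose first that $x\in\Omega_j$. Then $t_{j-1}(x_l)\to-\infty$ and $t_j(x_l)\to+\infty$. For large $l$, time $0$ lies in dwell interval $j$ of $x_l$. Lemma~\ref{lem:passage}(a) and the continuity of $W_j$ give $F(x_l)\to e_j+\eps W_j(x)=F(x)$.

Now suppose that $I(x)\ne\emptyset$. Every subsequence has a further subsequence along which $I(x_l)\supseteq I(x)$ is constant, the connections used are constant, and all unknowns $\mathbf v_j(x_l)$ converge. By Lemma~\ref{lem:passage}(c), we may pass to the limit in the equations \eqref{eq:match} with $j\in I(x)$. Unknowns with indices outside $I(x)$ disappear from these equations, because their endpoints tend to infinity. The limits therefore solve the equations for $x$, and equal $\mathbf v_j(x)$ by uniqueness. For any $j\in I(x)$, we get
\[
F(x_l)=\widetilde\psi(-t_j(x_l),\zeta_j(x_l))\longrightarrow\widetilde\psi(-t_j(x),\zeta_j(x))=F(x)
\]
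along the subsequence, and hence along the whole sequence.

\smallskip
\emph{Step 5: injectivity.} To each connection attach the disc
\[
\Sigma=\{z:|z-\zeta^0|<\rho,\ \nu^\top(z-\zeta^0)=0\}.
\]
On a dwell interval, $z_x$ is within $\rho$ of a node. On transition interval $j$, it is within $\rho$ of $z_j^0(t-t_j)$. By the choice of $\rho$, the trajectory $z_x$ can meet the disc of a connection only if it uses that connection, and only at times with $|t-t_j|<t^\circ$. There $\nu_j^\top z_x(t)$ is strictly increasing. So $z_x$ meets the disc of each connection it uses exactly once, at time $t_j$, and meets no other disc.

Suppose that $F(x)=F(x')$, so that $z_x=z_{x'}$. Then $x$ and $x'$ use the same connections, at the same times and through the same points $\zeta_j$. If they use at least one, the last equation in \eqref{eq:match} gives $\iota(\varphi(t_j,x))=\iota(\varphi(t_j,x'))$, and so $x=x'$. If they use none, each lies in one of the $k+K$ sets of the decomposition. The output $c^\top F(x)$ identifies that set, because the nodes have distinct outputs. Its phase map is one-to-one, so again $x=x'$.
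\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
At a node $e=e^i$ there is no unstable space. Since $c^\top$ vanishes on $E^c$, the stable component of \eqref{eq:local} obeys the closed equation
\[
\dot Z^s=A_eZ^s+\Pi^s\mathcal F(Z^s)
\]
as long as $|Z^s|<\rho$. For small $\delta$, Gronwall's inequality gives a $\rho'>0$ with the following property. Two solutions that start in the open set $\mathcal O=\{z:|\Pi^s(z-e)|<\rho'\}$ keep $|Z^s|<\rho$, and the difference of their stable components is at most a constant times $e^{-\gamma t}$ times its initial value.

The center components are driven by $\Pi^c\mathcal F(Z^s)$, and $e^{tA_e}\Pi^c$ is bounded. Integration therefore gives
\[
\sup_{t\ge0}|\widetilde\psi(t,z)-\widetilde\psi(t,z')|\le L'|z-z'|\qquad(z,z'\in\mathcal O).
\]
If $p=0$, then $F(\Gamma_i)=\{e^i\}$, and the estimate for $Z^s$ is local exponential stability.

If $\omega^+(x)\subseteq\Gamma_i$, the last dwell interval of $x$ is a half-line at $e^i$. By Lemma~\ref{lem:passage}(a), $z_x(t)\in\mathcal O$ for some finite $t\ge0$. On a neighborhood of $F(x)$, the flow up to this time is Lipschitz, keeps its outputs in $J$, and ends in $\mathcal O$. Hence the maps $\widetilde\psi(t,\cdot)$, $t\ge0$, have a common Lipschitz constant on that neighborhood. Cover the compact set $F(\mathcal C)$ by finitely many such neighborhoods to obtain \eqref{eq:stable}.
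\end{proof}

\end{document}
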